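# Global Convergence without Mixing: Langevin Dynamics Based Algorithms for Sparse Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general global guarantees for Langevin algorithms on smooth dissipative objectives depend on an inverse spectral gap, which can be exponentially large in the dimension $d$. We remove this dependence for sparse finite sums whose interaction graph has bounded degree and is hyperfinite, for example planar or a lattice. Gradient Langevin dynamics (GLD), its stochastic version (SGLD) and its variance reduced version (SVRG-LD) all come within $\epsilon$ of the global minimum in a number of passes over the data that is independent of $d$ and of the number of components. No convexity or weak coupling is assumed, and any batch size is allowed. For Lipschitz losses with weight decay, the number of passes is $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ on planar graphs and $\exp(O(\epsilon^{-q}\log(1/\epsilon)))$ on $\mathbb Z^q$, $q\ge2$. We prove matching lower bounds for GLD at every temperature and every normalized step size up to $\epsilon$. Finally, GLD is universal: when the basis is unknown, a class of bounded-degree graphs admits some dimension-free first-order algorithm if and only if it is hyperfinite, and then GLD is such an algorithm.

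## 1 Introduction

This paper studies the global minimization problem

$$\min_{x\in\mathbb R^d}F_n(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

with smooth nonconvex components $f_i$. Langevin algorithms approach (1.1) by adding Gaussian noise to a gradient step. In the long run their iterates approximately follow the Gibbs measure $\pi\propto e^{-\beta F_n}$. A sample from $\pi$ is an *almost minimizer*, meaning that its expected excess value is $\tilde O(d/\beta)$.

Raginsky, Rakhlin and Telgarsky [1] turned this observation into a non-asymptotic guarantee. Xu, Chen, Zou and Gu [2], whose paper is our starting point, analyzed GLD, SGLD and SVRG-LD in a common framework. Their motivating question was whether a global minimum of (1.1) can be found efficiently. The rates have since been improved [3, 4, 5]. For example, Naldi et al. [5] obtain error $\epsilon$ in $\tilde O(\beta^2d\,C_{\rm LS}^2/\epsilon^2)$ iterations, where $\beta=\tilde\Theta(d/\epsilon)$ and $C_{\rm LS}$ is the log-Sobolev constant of $\pi$.

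All of these analyses wait for the chain to mix. They therefore pay a power of $C_{\rm LS}$ or of an inverse spectral gap, which in general is exponential in $\beta$ and $d$. Sparsity does not restore fast mixing. Even the Ising model on a square grid has a gap that is exponentially small in $\sqrt d$ at low temperature [6].

An almost minimizer, however, is allowed an error proportional to $d/\beta$. It is therefore enough to bring the relative entropy to $\pi$ down to about $d$, which is much weaker than mixing. We show that this takes a time independent of $d$ whenever the coordinates split into small non-interacting groups after a small fraction of them is removed. The algorithms never need to find this splitting.

### 1.1 Our Contributions

- **Dimension-free global convergence.** For sparse finite sums we bound the error of the last iterate of GLD, SGLD and SVRG-LD (Theorem 3.4). The spectral gap is replaced by a combinatorial parameter of the interaction graph. On hyperfinite graphs the gradient complexity is linear in $n$ for every fixed $\epsilon$.
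- **The sharp exponent.** On planar graphs and on $\mathbb Z^q$, $q\ge2$, we determine the logarithm of the worst-case iteration complexity of GLD up to a constant factor (Theorem 3.6 and Corollary 3.7). The lower bound covers all $\beta$ and all step sizes $\eta\le n\epsilon$.
- **A characterization.** Hyperfiniteness is necessary for every first-order algorithm that does not know the basis (Theorem 3.9). So GLD has dimension-free complexity on every graph class on which any such algorithm does.

### 1.2 Additional Related Work

The closest work is by Hutchcroft, Rospuskova and Tamuz [7]; see also [8]. For a binary coordination game, which corresponds to a ferromagnet, they show that local coordination is possible exactly on hyperfinite graphs. They also show that logit response dynamics achieve it there. We treat arbitrary objectives in unbounded continuous variables, and obtain sharp rates and an oracle lower bound. The last step of our converse, Lemma 4.7, is in substance their theorem.

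Holley [9] introduced the use of free energy dissipation to identify the limits of lattice dynamics at any temperature. Small dissipation without mixing is exploited in [10, 11]. Chen et al. [12] show that the Metropolis process approximates maximum independent sets in forests, using rapid mixing. Our hard instance relies on droplet nucleation, which Schonmann [13] analyzed for reversible Ising dynamics. GLD is not reversible, and we use a stochastic comparison argument in place of reversibility.

Approximation schemes based on cutting a graph into pieces are classical [14, 15, 16], and Jung, Kohli and Shah [17] give one based on block updates. These methods are given the graph and optimize over whole pieces, and their dependence on $\epsilon$ can be better than that of GLD. The algorithms studied here see only gradients.

### 1.3 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $x_A$ for the restriction of $x$ to $A$, and $x^*$ for a minimizer of $F_n$. The symbols $\mathrm{KL}(\mu\|\nu)$, $I(\mu\|\nu)=\mathbb E_\mu|\nabla\log(\mu/\nu)|^2$ and $\mathrm{ent}(\mu)=-\mathbb E_\mu\log\mu$ denote relative entropy, relative Fisher information and differential entropy.

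**Log-Sobolev inequalities.** A measure $\nu$ satisfies $\mathrm{LSI}(\Lambda)$ if $\mathrm{KL}(\mu\|\nu)\le\Lambda I(\mu\|\nu)$ for all $\mu$. We use the following standard facts [18].

- The uniform measure on $[-R,R]$ satisfies $\mathrm{LSI}(R^2)$.
- A product of measures satisfying $\mathrm{LSI}(\Lambda)$ satisfies $\mathrm{LSI}(\Lambda)$.
- Multiplying the density by $e^{\Psi}$ and normalizing multiplies $\Lambda$ by at most $e^{\sup\Psi-\inf\Psi}$ (Holley–Stroock).
- On $\mathbb R^d$, Stam's inequality and the maximal entropy property of Gaussians give

$$-\frac d2\log\frac{\mathbb E_\mu|\nabla\log\mu|^2}{2\pi ed}\le\mathrm{ent}(\mu)\le\frac d2\log\frac{2\pi e\,\mathbb E_\mu|x|^2}{d}.\tag{1.2}$$

**Treedepth and hyperfiniteness.** The *treedepth* $\mathrm{td}(G)$ is $0$ for the graph with no vertices. It is the maximum over the connected components if $G$ is disconnected, and $1+\min_v\mathrm{td}(G-v)$ if $G$ is connected. It does not increase on passing to a subgraph. For a graph on $d$ vertices and $0<\delta<1$, put

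$$w_G(\delta)=\min\{\mathrm{td}(G-D):\ |D|\le\delta d\}.$$

A class of graphs is *hyperfinite* [19] if for every $\delta>0$ there is an $s$ such that each graph in the class splits into components of at most $s$ vertices after at most a $\delta$ fraction of its vertices is deleted. In that case $w_G(\delta)\le s$ throughout the class.

## 2 Review of Langevin Dynamics Based Algorithms

The three algorithms start at $X_0=0$ and iterate

$$X_{k+1}=X_k-\eta\widehat\nabla_k+\sqrt{2\eta/\beta}\,\xi_k,\qquad \xi_k\sim N(0,I_d).\tag{2.1}$$

At each step a fresh uniform subset $I_k\subset\{1,\dots,n\}$ of size $B$ is drawn. The gradient estimates are as follows.

- **GLD:** $\widehat\nabla_k=\nabla F_n(X_k)$. Here we set $B=n$.
- **SGLD** [20]: $\widehat\nabla_k=B^{-1}\sum_{i\in I_k}\nabla f_i(X_k)$.
- **SVRG-LD** [21]: $\widehat\nabla_k=B^{-1}\sum_{i\in I_k}(\nabla f_i(X_k)-\nabla f_i(\tilde X))+\nabla F_n(\tilde X)$. The snapshot is $\tilde X=X_{L\lfloor k/L\rfloor}$, where $L$ is the epoch length.

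All three commute with orthogonal changes of variables. The assumptions below therefore need only hold in some orthonormal basis, which may be unknown.

## 3 Main Theory

**Assumption 3.1 (Sparsity).** Each $f_i$ depends only on the coordinates in a nonempty set $S_i$ with $|S_i|\le r$. Each coordinate belongs to at least one and at most $\Delta$ of these sets. The *interaction graph* $G$ on $\{1,\dots,d\}$ joins two coordinates when some $S_i$ contains both.

**Assumption 3.2 (Smoothness and dissipativity).** As a function of $z\in\mathbb R^{S_i}$, each $f_i$ has an $M$-Lipschitz gradient and satisfies $\langle\nabla f_i(z),z\rangle\ge m|z|^2-b$, where $m,b>0$.

The next assumption is needed only for the sharp exponents. It holds for Lipschitz losses with weight decay.

**Assumption 3.3 (Coordinatewise dissipativity).** For all $i$, $z$ and $v\in S_i$, we have $z_v\partial_vf_i(z)\ge mz_v^2-b$.

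Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $(r,\Delta,M,m,b)$ and may change from line to line. Assumption 3.1 gives $d/r\le n\le\Delta d$. Since $F_n$ is $(\Delta M/n)$-smooth, the natural parameters are

$$\theta=\beta/n,\qquad h=\eta/n,\qquad\gamma=\eta/B\ \ge h.$$

**Theorem 3.4 (GLD, SGLD and SVRG-LD).** Let Assumptions 3.1 and 3.2 hold. Put $p=m/(6M\sqrt r)$ and $R_0=\max\{2,\sqrt{8b/m}\}$. Let $\theta\ge2$, $\gamma\le c$, $R\ge R_0$ and $0<\delta<1$. For each of the three algorithms, and for all $B$, $L$ and $K$,

$$\mathbb E F_n(X_K)-F_n(x^*)\le C\Big(e^{-Kh/\Lambda}\log\frac1\gamma+\Lambda\gamma+\mathcal R\Big),$$

where

$$\Lambda=\exp\big(C\theta R^2w_G(\delta)\big),\qquad\mathcal R=\frac{\log(\theta R)}\theta+\delta R^2+\tau,\qquad\tau=R^{-p}.$$

If Assumption 3.3 also holds, the same bound is valid with $\tau=0$.

The bound has the same three parts as the GLD bound in [2]: an exponentially decaying term, a step size term and an error floor. Under Assumption 3.3, take $R=R_0$ and $\delta=1/\theta$. The floor is then $O(\log\theta/\theta)$, which is the order of the almost minimizer error in [1, 2]. The inverse spectral gap has been replaced by $\Lambda$.

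**Corollary 3.5 (Gradient complexity).** Let Assumptions 3.1–3.3 hold, and let $0<\epsilon<1/2$ and $1\le B\le n$. For SVRG-LD take $L\ge n/B$. With suitable $\beta$ and $\eta$, each algorithm has expected error at most $\epsilon$ after

$$n\cdot\exp\Big(C\,w_G(c\epsilon)\,\epsilon^{-1}\log\frac1\epsilon\Big)$$

component gradient evaluations, and at every later iteration. Without Assumption 3.3, the same holds with $w_G(c\epsilon)\epsilon^{-1}$ replaced by $w_G(c\epsilon^\kappa)\epsilon^{-\kappa}$, where $\kappa=1+2/p$.

We turn to lower bounds. The *edge expansion* of a graph on $N$ vertices is $\phi=\min_{0<|S|\le N/2}|\partial S|/|S|$, where $\partial S$ is the set of edges leaving $S$.

**Theorem 3.6 (Lower bound for GLD).** Let $G_0$ have $N\ge2$ vertices, maximum degree at most $\Delta_0$ and edge expansion $\phi$. Let $0<\epsilon\le c\phi$. There is an objective satisfying Assumptions 3.1–3.3, whose interaction graph is $G_0$ together with $2N$ isolated vertices, on which GLD satisfies

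$$\mathbb E F_n(X_K)-F_n(x^*)>\epsilon\qquad\text{for all }\beta>0,\quad\eta\le n\epsilon,\quad K\le\epsilon^{-cN}.$$

The constant $c$ and the constants in the assumptions depend only on $\Delta_0$. The same conclusion holds for any number of disjoint copies of the instance.

**Corollary 3.7 (Sharp exponents).** Let Assumptions 3.1–3.3 hold, with constants that admit the instances of Theorem 3.6. Consider the worst-case number of GLD iterations needed for error $\epsilon$, with the best choice of $\beta>0$ and $\eta\le n\epsilon$. As $\epsilon\to0$, this number is

- $\exp(\Theta(\epsilon^{-2}\log(1/\epsilon)))$ over planar interaction graphs;
- $\exp(\Theta(\epsilon^{-q}\log(1/\epsilon)))$ over subgraphs of $\mathbb Z^q$, for each fixed $q\ge2$.

The upper bounds also hold for the number of passes $KB/n$ of SGLD and SVRG-LD.

**Remark 3.8.** The range $\eta\le n\epsilon$ covers the scaling $\eta\lesssim\epsilon$ used in [2], as well as the step sizes of Corollary 3.5. For bounded-degree expanders, Theorem 3.6 gives $e^{\Omega(d)}$ iterations at constant accuracy. So sparsity alone is not enough.

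The last theorem identifies exactly which graphs allow dimension-free bounds. For a graph class $\mathcal G$ and fixed constants $(r,\Delta,M,m,b)$, let $\mathcal F(\mathcal G)$ be the set of functions $x\mapsto F_n(Ox)$. Here $O$ is orthogonal, and $F_n$ satisfies Assumptions 3.1 and 3.2 with interaction graph in $\mathcal G$.

**Theorem 3.9 (Universality of GLD).** For a class $\mathcal G$ of graphs of bounded degree, the following are equivalent.

1. $\mathcal G$ is hyperfinite.
2. For all constants and all $\epsilon>0$, there are $\theta,h,K$ such that $K$ iterations of GLD have expected error at most $\epsilon$ on every member of $\mathcal F(\mathcal G)$.
3. For all constants and all $\epsilon>0$, there are $K$ and a randomized algorithm that makes $K$ value and gradient queries and has expected error at most $\epsilon$ on every member of $\mathcal F(\mathcal G)$. The algorithm may know $F_n$, but not $O$, and its computation is unrestricted.

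## 4 Proof of the Main Results

This section states the lemmas and derives the theorems from them. The lemmas are proved in the appendices.

### 4.1 Roadmap of the Proof

Put $H=nF_n$, and subtract a constant so that $\min H=0$. Then $\pi=e^{-\theta H}/\mathcal Z$, and (2.1) becomes

$$X_{k+1}=X_k-h(\nabla H(X_k)+\zeta_k)+\sqrt{2h/\theta}\,\xi_k,$$

where $\zeta_k=n\widehat\nabla_k-\nabla H(X_k)$ has mean zero given the past.

We record some consequences of the assumptions. Each $f_i$ has a critical point of norm at most $\sqrt{b/m}$. Hence $|\nabla f_i(z)|\le M(|z|+\sqrt{b/m})$, and $m\le M$. The function $H$ is $\bar M$-smooth with $\bar M=\Delta M$. It satisfies $\langle\nabla H(x),x\rangle\ge m|x|^2-bn$, so $|x^*|^2\le bn/m$. Smoothness and $H\ge0$ give

$$H(x)\le\tfrac{\bar M}2|x-x^*|^2,\qquad|\nabla H|^2\le2\bar MH,\qquad H(y)\le2H(x)+\bar M|x-y|^2.\tag{4.1}$$

Integrating along the segment from $x/2$ to $x$ gives $H(x)\ge\frac{3m}8|x|^2-bn\log2$. Thus, for $\theta\ge2$,

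$$-Cn\log\theta\le\log\mathcal Z\le Cn.\tag{4.2}$$

We will also use the identity

$$\mathrm{KL}(\mu\|\pi)=\theta\,\mathbb E_\mu H-\mathrm{ent}(\mu)+\log\mathcal Z.\tag{4.3}$$

**Removing the gradient noise.** For small $B$, the noise $\zeta_k$ can be much larger than the gradient. As in perturbed iterate analyses [22], we absorb it into an auxiliary sequence. Let $Z_0\sim N(0,\gamma I_d)$ be independent of everything else, and set

$$Z_{k+1}=(1-h)Z_k-h\zeta_k,\qquad Y_k=X_k-Z_k,\qquad g_k=\nabla H(X_k)-Z_k.$$

Then $Y_{k+1}=Y_k-hg_k+\sqrt{2h/\theta}\,\xi_k$. For $0\le s\le h$, interpolate by

$$Y(kh+s)=Y_k-sg_k+\sqrt{2/\theta}\,(\mathsf B_{kh+s}-\mathsf B_{kh}),$$

where $\mathsf B$ is a Brownian motion whose increments over the steps are $\sqrt h\,\xi_k$. Let $\mu_t$ be the law of $Y(t)$.

**Lemma 4.1.** Under the conditions of Theorem 3.4, $\mathbb E|X_k|^2\le Cn$ and $\mathbb E|Z_k|^2\le C\gamma n$ for all $k$.

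**Lemma 4.2.** Under the same conditions, $t\mapsto\mathrm{KL}(\mu_t\|\pi)$ is continuous. Between consecutive multiples of $h$,

$$\frac{d}{dt}\mathrm{KL}(\mu_t\|\pi)\le-\frac1{2\theta}I(\mu_t\|\pi)+C\theta\gamma n.$$

**A log-Sobolev inequality with a defect.** The main step is the following lemma. To prove it, we condition on a small separator and on the neighborhoods of all unusually large coordinates. The remaining coordinates satisfy a log-Sobolev inequality governed by treedepth. The conditioned coordinates are too few to change the optimal value by much.

**Lemma 4.3.** Under the conditions of Theorem 3.4, every smooth positive density $\mu$ with finite second moment satisfies

$$\mathrm{KL}(\mu\|\pi)\le\Lambda_1I(\mu\|\pi)+Cn\theta\mathcal R,\qquad\Lambda_1=\exp\big(C\theta R^2w_G(\delta)\big).$$

**A comparison principle for GLD.** The lower bound must control a non-reversible chain over a very long time. We do this with a tilted Gibbs measure that one GLD step can only move downward in the coordinatewise order. Put

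$$\chi(t)=\int_0^t\sqrt{1+s^2}\,ds,\qquad\omega_v(x)=\sqrt{1+x_v^2}.$$

For a potential $V$, let $Q$ be the Markov kernel of $x\mapsto x-h\nabla V(x)+\sqrt{2h/\theta}\,\xi$.

**Lemma 4.4.** Let $V$ be smooth, with $\partial_u\partial_vV\le0$ for $u\ne v$. Suppose that, for all $x$ and $v$,

$$|\partial_vV|\le C_0\omega_v,\qquad\sum_u|\partial_u\partial_vV|\,\omega_u\le C_0\omega_v,\qquad\sum_{u,u'}|\partial_u\partial_{u'}\partial_vV|\le C_0\theta.$$

Let $0<a\le1$ be such that $\tilde V=V-a\sum_v\chi(x_v)$ grows quadratically to $+\infty$, and let $\nu\propto e^{-\theta\tilde V}$. There is $c>0$, depending only on $C_0$, such that the following holds for $h\le ca$. For every bounded increasing Borel function $f$, the function $Qf$ is increasing and $\nu(Qf)\le\nu(f)$.

We use three potentials, one for each range of temperatures. Fix smooth functions with the following properties.

- $g=1$ on $(-\infty,-1]$, $0\le g\le1$ on $[-1,0]$, and $g(s)=s^2$ for $s\ge-1/2$.
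- $g_0\ge0$, $g_0=0$ on $[0,\infty)$, and $g_0(s)=s^2$ for $s\le-1$.
- $W(s)=\mathrm{dist}(s,\{0,1\})^2$ outside $(1/4,3/4)$, and $W>0$ on $[1/4,3/4]$.
- $\sigma$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[3/4,\infty)$.

Define two potentials on $\mathbb R$ by

$$V_1(z)=\tfrac12(z-1)^2,\qquad V_2(z)=g_0(z)+a\,g\big((z-1)/\sqrt a\big).$$

Define a third on $\mathbb R^N$ by

$$V_3(x)=\sum_{uv\in E(G_0)}\Big[(\sigma(x_u)-\sigma(x_v))^2+W(x_u)+W(x_v)\Big]+\sum_v\Big[W(x_v)+a(1-\sigma(x_v))\Big].$$

All three are nonnegative and vanish at the all-ones point.

**Lemma 4.5.** Let $a\le c\phi$ and $h\le ca$, where $c$ depends only on $\Delta_0$. Put $\theta_*=\log(1/a)/(16a)$. Run the kernel $Q$ of the indicated potential from $0$.

1. If $\theta\le1/a$, then $\mathbb EV_1(X_K)\ge a/2$ for all $K$.
2. If $1/a\le\theta\le\theta_*$, then $\mathbb EV_2(X_K)\ge a/2$ for all $K$.
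3. If $\theta\ge\theta_*$, then $\mathbb EV_3(X_K)\ge aN/4$ for all $K\le\frac12a^{-N/16}$.

**From first-order algorithms to graph partitions.** Let $G$ have $d$ vertices and maximum degree at most $\Delta_0$. Let $s$ be uniform on $\{\pm1\}^d$. A *$K$-local rule* is a family of odd functions $y_v:\{\pm1\}^d\to\{\pm1\}$ in which $y_v$ depends only on the signs within distance $K$ of $v$. Its *cost* is $\sum_{uv\in E(G)}\mathbb P(y_u(s)\ne y_v(s))$. In the next two lemmas, constants depend only on $\Delta_0$.

**Lemma 4.6.** There is an objective $F_n$ with interaction graph $G$, satisfying Assumptions 3.1–3.3, with the following property. Suppose an algorithm with $K-1$ queries has expected error at most $\epsilon$ on $F_n(O\,\cdot)$ for every orthogonal $O$. If $d\ge d_0(K,\epsilon,\Delta_0)$, then $G$ has a $K$-local rule of cost at most $C\epsilon d$.

**Lemma 4.7 (cf. [7]).** If $G$ has a $K$-local rule of cost at most $\epsilon d$, then deleting at most $C\sqrt\epsilon\,d$ vertices leaves components of size at most $(\Delta_0+1)^K$.

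### 4.2 Proof of Theorems 3.4, 3.6 and 3.9

*Proof of Theorem 3.4.* Since $\mu_0=N(0,\gamma I_d)$, equations (4.1)–(4.3) give $\mathrm{KL}(\mu_0\|\pi)\le Cn\theta\log(1/\gamma)$. Insert Lemma 4.3 into Lemma 4.2 and apply Grönwall's inequality. With $\Lambda=2\theta\Lambda_1$, this gives

$$\mathrm{KL}(\mu_{Kh}\|\pi)\le Cn\theta\Big(e^{-Kh/\Lambda}\log\frac1\gamma+\Lambda\gamma+\mathcal R\Big).$$

Lemma 4.1 gives $\mathbb E|Y_K|^2\le Cn$. By (1.2), (4.2) and (4.3),

$$\theta\,\mathbb EH(Y_K)\le\mathrm{KL}(\mu_{Kh}\|\pi)+Cn\log\theta.$$

Finally, (4.1) and Lemma 4.1 give $\mathbb EH(X_K)\le2\mathbb EH(Y_K)+C\gamma n$. Divide by $n$. Since $w_G(\delta)\ge1$, the factor $2\theta$ in $\Lambda$ can be absorbed into the exponential. ∎

*Proof of Theorem 3.6.* Take as components $N$ copies of $V_1$ and $N$ copies of $V_2$, each on its own coordinate, together with the bracketed terms of $V_3$. Their second derivatives are bounded uniformly in $a\le1$. Each partial derivative $\partial_vf_i$ with $v\in S_i$ differs from $x_v$ or $2x_v$ by a uniformly bounded function. So Assumptions 3.1–3.3 hold with constants depending only on $\Delta_0$.

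We have $\min F_n=0$ and $n\le(\Delta_0+3)N$. Put $a=A\epsilon$, where $A$ is a large constant. Then $h\le\epsilon=a/A$, so Lemma 4.5 applies once $\epsilon/\phi$ is small enough. GLD acts independently on the three parts, and every $\theta$ falls into one of the three cases. Hence, for $K\le\frac12a^{-N/16}$,

$$\mathbb EF_n(X_K)\ge\frac{aN}{4n}>\epsilon.$$

Since $\epsilon\le c\Delta_0$ is small, this range contains $K\le\epsilon^{-cN}$. Taking disjoint copies changes neither the dynamics of each copy, expressed through $(\theta,h)$, nor the normalized error. ∎

*Proof of Theorem 3.9.* Statement 1 implies statement 2 by the parameter choice in the proof of Corollary 3.5 and orthogonal invariance. Statement 2 trivially implies statement 3.

Assume statement 3 and fix $\delta>0$. Apply Lemmas 4.6 and 4.7 with $\epsilon=c\delta^2$. Every $G\in\mathcal G$ with at least $d_0$ vertices splits into components of size at most $(\Delta_0+1)^{K+1}$ after at most $\delta d$ deletions. Smaller graphs need no deletions. So $\mathcal G$ is hyperfinite. ∎

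## 5 Conclusions and Future Work

For sparse finite sums, the worst-case efficiency of Langevin optimization is governed by the geometry of the interaction graph. Dimension-free global convergence holds exactly on hyperfinite classes, however slowly the chain mixes.

Our quantitative lower bound concerns GLD at constant temperature with $\eta\le n\epsilon$. We do not know whether larger steps, minibatch noise or a cooling schedule can reduce the exponent $\epsilon^{-q}\log(1/\epsilon)$. It would also be useful to treat graphs of unbounded degree.

## A Proof of Corollaries

*Proof of Corollary 3.5.* Take $\theta=C\epsilon^{-1}\log(1/\epsilon)$. Under Assumption 3.3, take $R=R_0$ and $\delta=c\epsilon$. Otherwise take $R=C\epsilon^{-1/p}$ and $\delta=c\epsilon/R^2$. In both cases $\mathcal R$ is at most a small multiple of $\epsilon$.

Next take $\gamma=c\epsilon/\Lambda$. The error is at most $\epsilon$ whenever $Kh\ge\Lambda\log(C\epsilon^{-1}\log(1/\gamma))$. Since $h=\gamma B/n$ and $\Lambda\ge1/\epsilon$, it suffices that $KB/n\ge\Lambda^C$. Any upper bound on $w_G(\delta)$ may be used in these choices.

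GLD and SGLD use $KB$ component gradients. SVRG-LD uses at most $2KB+n\lceil K/L\rceil\le3KB+n$. ∎

*Proof of Corollary 3.7.* A planar graph on $s$ vertices has a set of $O(\sqrt s)$ vertices whose removal leaves components of size at most $2s/3$ [14]. Split recursively until all pieces have at most $s_0$ vertices. When a piece of size $s$ is split, charge $O(s^{-1/2})$ to each of its vertices. Sizes decrease geometrically, so $O(d/\sqrt{s_0})$ vertices are deleted in total. Continuing the recursion shows that each piece has treedepth $O(\sqrt{s_0})$. Hence $w_G(\delta)=O(1/\delta)$.

For a subgraph of $\mathbb Z^q$, let $\ell=\lceil q/\delta\rceil$. Delete the vertices that have some coordinate in a given residue class modulo $\ell$. For the best residue this deletes at most $\delta d$ vertices. The remaining pieces lie in boxes of side $\ell$, and repeated bisection shows that they have treedepth $O(\ell^{q-1})$. Corollary 3.5 now gives both upper bounds.

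For the lower bounds, let $G_0=\{1,\dots,\ell\}^q$. Join each ordered pair of vertices by the path that corrects the coordinates in order. Each directed edge is used at most $\ell^{q+1}/4$ times, so $\phi\ge2/\ell$. Apply Theorem 3.6 with $\ell=\lfloor c/\epsilon\rfloor$. The interaction graph is a subgraph of $\mathbb Z^q$, and it is planar when $q=2$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 4.1

Let $u_i=\nabla f_i(X_k)$ for SGLD, $u_i=\nabla f_i(X_k)-\nabla f_i(\tilde X)$ for SVRG-LD, and $u_i=0$ for GLD. Sampling without replacement does not increase the variance. So the conditional second moment of $\zeta_k$ is at most $(n/B)\sum_i|u_i|^2$. We also have $\sum_i|\nabla f_i(x)|^2\le C(n+|x|^2)$.

Write $a_k=\mathbb E|X_k|^2$ and $\bar a_k=\max_{j\le k}a_j$. Since $hn/B=\gamma$,

$$h^2\mathbb E|\zeta_k|^2\le Ch\gamma(n+\bar a_k).$$

Expand $|X_{k+1}|^2$ and use dissipativity, $h\le\gamma$ and $2d/\theta\le rn$. This gives

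$$a_{k+1}\le(1-2mh)a_k+(2b+r)hn+Ch\gamma(n+\bar a_k).$$

For $\gamma\le c$ we have $C\gamma\le m$ and $2mh\le1$. Induction then gives $a_k\le n(2b+r+m)/m$.

Since $\zeta_k$ is conditionally centered, $\mathbb E|Z_{k+1}|^2\le(1-h)\mathbb E|Z_k|^2+Ch\gamma n$. Together with $\mathbb E|Z_0|^2=\gamma d$, this proves the second bound. ∎

### B.2 Proof of Lemma 4.2

For $t=kh+s$, the vector $Y(t)$ is the sum of $-(1-s)(1-h)^kZ_0$ and a vector independent of $Z_0$. The latter is continuous in $t$ in $L^2$. So $\mu_t$ is a Gaussian convolution whose smoothing variance is bounded below on bounded time intervals. It has a smooth positive density and finite Fisher information, and its entropy is continuous in $t$ [24]. Continuity of the relative entropy follows from (4.3).

We now use the interpolation computation of [23, 10]. Put $\bar g_t(y)=\mathbb E[g_k\mid Y(t)=y]$. Averaging the Fokker–Planck equation conditional on $(Y_k,g_k)$ gives

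$$\partial_t\mu_t=\mathrm{div}(\mu_t\bar g_t)+\theta^{-1}\mathrm{div}(\nabla\mu_t).$$

Therefore

$$\begin{aligned}\frac d{dt}\mathrm{KL}(\mu_t\|\pi)&=-\frac1\theta I(\mu_t\|\pi)+\mathbb E_{\mu_t}\Big\langle\nabla\log\frac{\mu_t}\pi,\nabla H-\bar g_t\Big\rangle\\&\le-\frac1{2\theta}I(\mu_t\|\pi)+\frac\theta2\,\mathbb E|\nabla H(Y(t))-g_k|^2.\end{aligned}$$

By Lemma 4.1,

$$\mathbb E|Y(t)-X_k|^2\le3\big(\mathbb E|Z_k|^2+h^2\mathbb E|g_k|^2+2hd/\theta\big)\le C\gamma n.$$

The claim follows because $|\nabla H(Y(t))-g_k|\le\bar M|Y(t)-X_k|+|Z_k|$. ∎

### B.3 Proof of Lemma 4.3

We need two auxiliary lemmas, which are proved in Appendix C. Put $T(x)=\sum_vx_v^2\mathbf 1\{|x_v|>R\}$.

**Lemma B.1.** There is a $2$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ which, applied coordinatewise, satisfies

$$\langle\nabla H(x),\psi(x)\rangle\ge c\big(|\psi(x)|^2+T(x)\big)-Cn\tau\qquad\text{for all }x.$$

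**Lemma B.2.** Partition the coordinates into sets $A$ and $U$. Fix $x_A$ so that $|x_v|\le R$ for every $v\in A$ adjacent to $U$. Then the measure proportional to $e^{-\theta H(x_A,\cdot)}$ on $[-R,R]^U$ satisfies $\mathrm{LSI}\big(R^2\exp(C\theta R^2\,\mathrm{td}(G[U]))\big)$.

Write $J=I(\mu\|\pi)$, which we may assume is finite.

*Step 1: large coordinates.* Lemma B.1 at $x^*$ gives $T(x^*)\le Cn\tau$. Integration by parts gives

$$\theta\,\mathbb E_\mu\langle\nabla H,\psi\rangle=\mathbb E_\mu\,\mathrm{div}\,\psi+\mathbb E_\mu\Big\langle\nabla\log\frac\mu\pi,\psi\Big\rangle\le2d+\sqrt{J\,\mathbb E_\mu|\psi|^2}.$$

Apply Lemma B.1 on the left, and absorb $\mathbb E_\mu|\psi|^2$ by Young's inequality. We obtain

$$\mathbb E_\mu T\le C(n\tau+n/\theta+J).\tag{B.1}$$

*Step 2: conditioning.* Let $D$ attain $w_G(\delta)$. For $x\sim\mu$, let $P=\{v:|x_v|>R\}$. Let $A$ consist of $D$, $P$ and all neighbors of $P$, and let $U$ be its complement. Then

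$$R^2|A|\le\delta dR^2+r\Delta\,T(x).$$

Condition on $(P,x_A)$. The only constraint this places on $x_U$ is that it lies in $[-R,R]^U$. So the conditional laws $\mu'$ and $\pi'$ are the normalized restrictions of $\mu(x_A,\cdot)$ and $\pi(x_A,\cdot)$ to that cube.

No neighbor of $U$ lies in $P$, and $G[U]$ is a subgraph of $G-D$. Lemma B.2 therefore gives $\mathrm{KL}(\mu'\|\pi')\le\Lambda_0I(\mu'\|\pi')$, with $\Lambda_0=\exp(C\theta R^2w_G(\delta))$. Averaging over the conditioning,

$$\mathbb E\,\mathrm{KL}(\mu'\|\pi')\le\Lambda_0\,\mathbb E_\mu\Big|\nabla_U\log\frac\mu\pi\Big|^2\le\Lambda_0J.\tag{B.2}$$

*Step 3: conditional energy.* Let $\mathcal Z'=\int_{[-R,R]^U}e^{-\theta H(x_A,z)}dz$. Since $\mathrm{ent}(\mu')\le d\log(2R)$,

$$\theta\,\mathbb E_{\mu'}H\le\mathrm{KL}(\mu'\|\pi')+d\log(2R)-\log\mathcal Z'.$$

Choose a subcube of side $\theta^{-1/2}$ that contains the projection of $x_U^*$ onto $[-R,R]^U$. On this subcube, $|z-x_U^*|^2\le2d/\theta+2T(x^*)$. We also have

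$$|x_A-x_A^*|^2\le4R^2|A|+2T(x)+2T(x^*).$$

Restrict the integral to the subcube and use the first inequality in (4.1). This gives

$$-\log\mathcal Z'\le\tfrac d2\log\theta+Cd+C\theta\big(\delta dR^2+T(x)+T(x^*)\big).$$

These bounds also hold when $U$ is empty. Averaging and using (B.1) and (B.2), we obtain

$$\mathbb E_\mu H\le Cn\mathcal R+C\Lambda_0J.\tag{B.3}$$

*Step 4: entropy.* By (4.1), $\mathbb E_\mu|\nabla\log\mu|^2\le2J+4\bar M\theta^2\,\mathbb E_\mu H$. The lower bound in (1.2) and the inequality $\log y\le y$ give

$$-\mathrm{ent}(\mu)\le d\log\theta+\frac{\mathbb E_\mu|\nabla\log\mu|^2}{2\theta^2}.$$

By (4.2) and (4.3),

$$\mathrm{KL}(\mu\|\pi)\le(\theta+2\bar M)\,\mathbb E_\mu H+J+Cn\log\theta.$$

Inserting (B.3) completes the proof. ∎

### B.4 Proof of Lemma 4.4

For fixed $x$, use the norm $\|y\|=\max_v|y_v|/\omega_v(x)$. The Hessian $\nabla^2V(x)$ has operator norm at most $C_0$ in this norm. Since it is symmetric, its spectral norm is also at most $C_0$.

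For $0\le t\le h\le1/(2C_0)$, the map $\Gamma_t(x)=x-t\nabla V(x)$ is thus a diffeomorphism whose Jacobian has nonnegative entries. It preserves the coordinatewise order, so $Qf$ is increasing.

For the inequality, mollification allows us to assume that $f$ is smooth with bounded derivatives, because $\nu$ and $\nu Q$ have densities. Put

$$u_t(y)=\mathbb Ef\big(y+\sqrt{2t/\theta}\,\xi\big),\qquad\Phi(t)=\mathbb E_\nu\,u_t(\Gamma_t(x)).$$

Then $\nabla u_t\ge0$ coordinatewise, $\Phi(0)=\nu(f)$ and $\Phi(h)=\nu(Qf)$.

Let $A_t=(I-t\nabla^2V)^{-1}$ and $\ell_t=\log\det(I-t\nabla^2V)$. By change of variables, the density $\rho_t$ of $\Gamma_t(x)$ under $\nu$ satisfies

$$(\nabla\log\rho_t)(\Gamma_t(x))=-A_t(\theta\nabla\tilde V+\nabla\ell_t)(x).$$

Use the heat equation for $u_t$ and integrate by parts against $\rho_t$. This gives

$$\Phi'(t)=\mathbb E_\nu\langle\nabla u_t(\Gamma_t(x)),\mathsf v_t(x)\rangle,\qquad\mathsf v_t=-a\omega+(A_t-I)\nabla\tilde V+\theta^{-1}A_t\nabla\ell_t.$$

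We have $\|A_t\|\le2$, $\|A_t-I\|\le2C_0t$ and $\|\nabla\tilde V\|\le C_0+1$. The spectral bound shows that the entries of $A_t$ are at most $2$ in absolute value. Hence

$$|\partial_v\ell_t|=t\,|\mathrm{tr}(A_t\,\partial_v\nabla^2V)|\le2C_0\theta t.$$

It follows that $\mathsf v_t\le(-a+Ct)\,\omega\le0$ coordinatewise when $t\le ca$. So $\Phi'\le0$. ∎

### B.5 Proof of Lemma 4.5

Constants here depend only on $\Delta_0$. Since $\phi\le\Delta_0$, we may take $a$ and $h$ as small as needed, and in particular $\theta_*\ge1/a\ge16$.

When $\theta\ge1/a$, both $V_2$ and $V_3$ satisfy the hypotheses of Lemma 4.4. For $V_2$, note that $|V_2'''|\le C/\sqrt a\le C\theta$. For $V_3$, the mixed derivative along an edge is $-2\sigma'(x_u)\sigma'(x_v)$. It is nonpositive and vanishes unless $x_u,x_v\in[0,1]$.

*Case 1.* The quantity $e_k=\mathbb E(X_k-1)^2$ satisfies $e_0=1$ and $e_{k+1}=(1-h)^2e_k+2h/\theta$. The fixed point of this recursion is at least $1/\theta$. So $e_k\ge\min\{1,1/\theta\}\ge a$.

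*Case 2.* Let $f$ be the indicator of $[1-\sqrt a,\infty)$. By Lemma 4.4,

$$Q^Kf(0)\,\nu([0,\infty))\le\nu(Q^Kf)\le\nu(f).$$

On $[0,1]$ we have $-3a\le\tilde V_2\le a$. For $z\ge1$ we have $\tilde V_2(z)\ge(z-1)^2/2-3a$. Therefore

$$Q^Kf(0)\le e^{4\theta a}\big(\sqrt a+2/\sqrt\theta\big)\le3a^{1/4}\le\tfrac12.$$

The claim follows because $V_2\ge a$ wherever $f=0$.

*Case 3.* Let $V_0$ be $V_3$ with $a=0$. Since $|\chi|\le C(1+W)$, for small $a$ we have

$$\tfrac34V_0-CaN\le\tilde V_3\le2V_0+CaN.\tag{B.4}$$

Let $\Omega=\{x:\sum_v\sigma(x_v)<N/2\}$. On $\Omega$ we have $V_3\ge aN/2$. It suffices to show that the chain stays in $\Omega$ with probability at least $1/2$.

We first establish an energy barrier:

$$V_0(z)\ge c_1\phi N\qquad\text{whenever }\sum_v\sigma(z_v)=N/2.\tag{B.5}$$

Call $v$ fractional if $0<\sigma(z_v)<1$. Such a vertex has $W(z_v)\ge c$. If at least $N/4$ vertices are fractional, (B.5) follows. Otherwise the set $\{v:\sigma(z_v)=1\}$ has between $N/4$ and $N/2$ elements, so at least $\phi N/4$ edges leave it. Each such edge ends at a fractional vertex or at a vertex where $\sigma=0$. In both cases its term in $V_0$ is at least $c$. This proves (B.5).

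Let $p_k(x)$ be the probability of visiting $\Omega^c$ within $k$ steps from $x$. Then $p_0=\mathbf 1_{\Omega^c}$ and $p_{k+1}=\max\{\mathbf 1_{\Omega^c},Qp_k\}$. So every $p_k$ is increasing, and

$$p_{k+1}\le Qp_k+\mathbf 1_{\Omega^c}\,Q\mathbf 1_\Omega.$$

Put $\mathcal J=\nu(\mathbf 1_{\Omega^c}Q\mathbf 1_\Omega)$. Lemma 4.4 gives $\nu(p_{k+1})\le\nu(p_k)+\mathcal J$, and hence $\nu(p_K\mathbf 1_\Omega)\le K\mathcal J$. The cube $\mathcal B=[0,\theta^{-1/2}]^N$ lies in $\Omega$, and all of its points dominate $0$. Thus

$$p_K(0)\le K\mathcal J/\nu(\mathcal B).\tag{B.6}$$

Let $\tilde{\mathcal Z}$ be the normalizing constant of $\nu$. On $\mathcal B$ we have $V_0\le CN/\theta$, so (B.4) gives

$$\tilde{\mathcal Z}\,\nu(\mathcal B)\ge\exp\big(-\tfrac N2\log\theta-CN-C\theta aN\big).$$

To bound $\mathcal J$, suppose that $x\notin\Omega$ and $x'=x-h\nabla V_3(x)+\sqrt{2h/\theta}\,\xi\in\Omega$. Then (B.5) applies at some point of the segment $[x,x']$. The inequalities (4.1) hold for $V_0$, and they give $|\nabla V_3|^2\le C(V_0+a^2N)$. For small $h$ we conclude that

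$$c_1\phi N\le2V_0(x)+C|x'-x|^2\le3V_0(x)+aN+|\xi|^2/\theta.$$

The indicator of this event is at most

$$\exp\Big(\tfrac\theta6\big(3V_0(x)+aN-c_1\phi N\big)+\tfrac16|\xi|^2\Big).$$

Integrate, using (B.4), $\mathbb Ee^{|\xi|^2/6}\le e^N$ and $\int e^{-\theta V_0/4}dx\le e^{CN}$. This gives

$$\tilde{\mathcal Z}\mathcal J\le\exp\big(-c_1\theta\phi N/6+C\theta aN+CN\big).$$

For $\theta\ge\theta_*$ we have $1\le\theta a$ and $\log\theta=\log(\theta a)+\log(1/a)\le17\theta a$. When $a\le c\phi$, (B.6) therefore yields

$$p_K(0)\le Ke^{-N\theta(c_1\phi/6-Ca)}\le Ke^{-N\theta a}\le Ka^{N/16}\le\tfrac12.\qquad∎$$

### B.6 Proof of Lemma 4.6

Let $W_0(t)=(|t|-1)^2$ for $|t|\ge1/2$, and $W_0(t)=1/2-t^2$ otherwise. Let $\varrho(t)=t^2$ for $|t|\le1$, and $\varrho(t)=2|t|-1$ otherwise. Take a component $W_0(x_v)$ for each vertex, and a component $\varrho(x_u-x_v)+W_0(x_u)+W_0(x_v)$ for each edge.

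The assumptions hold and $n\le Cd$. The sum $H$ is even, has minimum $0$, and has a piecewise linear gradient. Let $\mathcal N(z)$ be the number of edges with $z_uz_v\le0$. The component of such an edge is at least $1/4$, so $\mathcal N\le4H$.

*Step 1: reduction to a finite-parameter family.* Let $d>2K$, draw $O$ from Haar measure, and regard the output as a $K$th query. For the queries $x_k$, put

$$z_k=Ox_k,\qquad\mathcal V_k=\mathrm{span}\{z_j,\nabla H(z_j):j\le k\}.$$

Condition on the algorithm's randomness, on $z_1,\dots,z_k$, and on the restriction of $O^\top$ to $\mathcal V_k$. These data determine $x_{k+1}$. By invariance of Haar measure, $O$ is still uniform among the orthogonal maps with that restriction. So $z_{k+1}$ is a vector in $\mathcal V_k$ plus a multiple of a uniform direction in $\mathcal V_k^\perp$. We may realize that direction by projecting a fresh standard Gaussian vector $\xi_{k+1}$.

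For coefficients $\alpha=(a_{kj},b_{kj})\in\mathbb R^{K^2}$, define recursively

$$z_k^\alpha=\sum_{j\le k}a_{kj}\xi_j+\sum_{j<k}b_{kj}\nabla H(z_j^\alpha).$$

By induction, $z_K=z_K^\alpha$ for some random $\alpha$. Hence

$$\mathbb E\inf_\alpha\mathcal N(z_K^\alpha)\le C\epsilon d.$$

*Step 2: fixing the coefficients.* Let $\iota_e(\alpha)$ be the indicator that edge $e$ is counted by $\mathcal N(z_K^\alpha)$. The random function $\iota_e$ depends only on the Gaussian entries within distance $K$ of $e$. So the edges can be partitioned into $C_K$ classes, within each of which these random functions are independent. Here $C_K$ denotes constants depending only on $K$ and $\Delta_0$.

Fix the Gaussian vectors. The computation of $\iota_e$ involves at most $C_K$ evaluations of $W_0'$ and $\varrho'$. For each choice of their linear pieces, every intermediate value is a polynomial in $\alpha$ of degree at most $K$. So $\iota_e(\alpha)$ is determined by the signs of at most $C_K$ such polynomials.

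A family of $j$ polynomials of degree at most $K$ in $K^2$ variables has at most $(CKj)^{K^2}$ sign patterns [25]. The vector $(\iota_e(\alpha))_e$ therefore takes at most $(C_Kd)^{K^2}$ values as $\alpha$ varies. Apply symmetrization within each class, followed by the maximal inequality for finitely many Rademacher sums. This gives

$$\mathbb E\sup_\alpha\big|\mathcal N(z_K^\alpha)-\mathbb E\mathcal N(z_K^\alpha)\big|\le C_K\sqrt{d\log d}.$$

For $d\ge d_0$, the right side is at most $\epsilon d$. So some deterministic $\alpha$ satisfies $\mathbb E\mathcal N(z_K^\alpha)\le C\epsilon d$.

*Step 3: the local rule.* Write $\xi_{j,v}=s_v\xi'_{j,v}$, where $\xi'$ is standard Gaussian and $s$ consists of independent uniform signs. Fix a value of $\xi'$ for which the conditional expectation of $\mathcal N(z_K^\alpha)$ is at most $C\epsilon d$.

Since $\nabla H$ is odd, $z_K^\alpha$ is an odd function of $s$. Let $y_v$ be the sign of its $v$th coordinate, or $s_v$ if that coordinate is zero. This is a $K$-local rule, and every edge with $y_u\ne y_v$ is counted by $\mathcal N$. ∎

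### B.7 Proof of Lemma 4.7

Write $y_v=\sum_S\hat y_v(S)\prod_{u\in S}s_u$. The numbers $\hat y_v(S)^2$ form a probability distribution $P_v$. Since $y_v$ is odd and $K$-local, $P_v$ is supported on nonempty subsets of the ball of radius $K$ around $v$. By Cauchy–Schwarz and Parseval,

$$\mathrm{TV}(P_u,P_v)\le\tfrac12\|y_u-y_v\|_{L^2}\|y_u+y_v\|_{L^2}\le2\sqrt{\mathbb P(y_u\ne y_v)}.$$

Any finite family of distributions on a finite set can be coupled so that each pair disagrees with probability at most twice its total variation distance [26]. Draw sets $\mathsf S_v\sim P_v$ from such a coupling. Delete one endpoint of each edge with $\mathsf S_u\ne\mathsf S_v$. By Cauchy–Schwarz, the expected number of deleted vertices is at most

$$4\sqrt{|E(G)|\,\epsilon d}\le C\sqrt\epsilon\,d.$$

All vertices of a remaining component share the same nonempty set. They therefore lie within distance $K$ of any element of that set, and so number at most $(\Delta_0+1)^K$. ∎

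## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

First suppose that Assumption 3.3 holds. Take $\psi(t)=\mathrm{sign}(t)(|t|-R/2)_+$. If $|x_v|\ge R/2\ge\sqrt{2b/m}$, then $\mathrm{sign}(x_v)\,\partial_vH\ge m|x_v|/2$. Hence

$$\langle\nabla H,\psi\rangle\ge\frac m2\sum_v|x_v||\psi(x_v)|\ge\frac m2\max\{|\psi|^2,T/2\}.$$

This is the claim with $\tau=0$.

In general, take $\varphi(t)=\min\{1,|t|/R\}^p$ and $\psi(t)=t\varphi(t)$. This function is $(1+p)$-Lipschitz, and $p<1$. Fix a component $f_i$ and a nonzero $z\in\mathbb R^{S_i}$. Put $s=\max_v|z_v|$ and $\bar\varphi=\varphi(s)$.

With $u=|z_v|/s$, we have $\varphi(z_v)\ge\bar\varphi\,u^p$ and $u(1-u^p)\le pu\log(1/u)\le p$. It follows that

$$|\psi(z)-\bar\varphi z|\le p\sqrt r\,\bar\varphi|z|.$$

If $|z|\ge2\sqrt{b/m}$, then $\langle\nabla f_i(z),z\rangle\ge\frac34m|z|^2$ and $|\nabla f_i(z)|\le\frac32M|z|$. The choice of $p$ then gives

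$$\langle\nabla f_i(z),\psi(z)\rangle\ge\tfrac m2\bar\varphi|z|^2.$$

If $|z|<2\sqrt{b/m}$, both sides of this inequality are at most $CR^{-p}$ in absolute value. Summing over the components gives

$$\langle\nabla H(x),\psi(x)\rangle\ge\frac m2\sum_v\varphi(x_v)x_v^2-CnR^{-p}.$$

The sum on the right dominates both $|\psi(x)|^2$ and $T(x)$. ∎

### C.2 Proof of Lemma B.2

If $S_i$ meets $U$, then all of its coordinates lie in $[-R,R]$. So $f_i$ has oscillation at most $CR^2$ on the cube. For $U'\subset U$, let $\nu_{U'}$ be the probability measure on $[-R,R]^{U'}$ with density proportional to

$$\exp\Big(-\theta\sum_{i:\ \emptyset\ne S_i\cap U\subset U'}f_i\Big).$$

We show by induction on $|U'|$ that $\nu_{U'}$ satisfies $\mathrm{LSI}\big(R^2\exp(C\Delta\theta R^2\,\mathrm{td}(G[U']))\big)$. The empty case is trivial.

If $G[U']$ is disconnected, then $\nu_{U'}$ is a product over its connected components, because each $S_i\cap U$ is a clique. The claim follows by tensorization.

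If $G[U']$ is connected, choose a vertex $v$ whose removal lowers the treedepth by one. The measure $\nu_{U'}$ is obtained from the product of $\nu_{U'\setminus\{v\}}$ and the uniform measure on $[-R,R]$ by restoring at most $\Delta$ of the functions $f_i$. By Holley–Stroock, this multiplies the constant by at most $e^{C\Delta\theta R^2}$.

Taking $U'=U$ proves the lemma. ∎
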